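\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\op}{\mathrm{op}}

\title{Maxima over Iterates: A Short Proof of the\\ Picard--Duhamel Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Picard--Duhamel iteration solves a semilinear ODE by propagating its linear part exactly and iterating on the remainder.
\citet{bizzi2026papi} proved that its error decays factorially and bounded the error of its trapezoidal discretization, using a series of increments and a two-index binomial estimate.
We give a shorter, self-contained proof of both theorems, with the same hypotheses and constants.
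In each case, taking a maximum over finitely many iterates reduces the main estimate to a scalar Gr\"onwall inequality.
No infinite series, binomial identity or fixed-point theorem is needed, and existence of the solution is proved along the way.
\end{abstract}

\section{Introduction}

Picard-type methods update a whole trajectory at once, which makes them attractive on parallel hardware. The PaPi integrator of \citet{bizzi2026papi} applies Picard iteration to Duhamel's formula in order to train neuro-spectral models of time-dependent PDEs. Its theoretical guarantee has two parts: a factorial error bound for the continuous iteration (their Theorem~1), and the extension of that bound to the trapezoidal scheme (their Theorem~2).

The original proof computes more than the final bounds retain. In continuous time it estimates every increment $X^{(k+1)}-X^{(k)}$, sums the increments, and then relaxes the tail of the series. In discrete time it bounds the error at node $j$ and sweep $k$ by a sum of binomial coefficients, and then relaxes that sum to a function of $j+k$.

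We avoid these intermediate quantities. Each iterate is driven only by itself and its predecessors, so the largest member of an initial family of iterates obeys a closed inequality in one variable. This has three consequences:
\begin{itemize}
\item A maximum over the first $m$ sweeps produces both the constant and the exponential factor of the continuous bound. Integrating $k$ times then gives the bound itself.
\item A maximum over the triangle $j+k\le n$ reduces the quadrature error to $M_{n+1}\le(1+\varepsilon Lh)M_n+\delta$. The stated quadrature term is exactly the resulting geometric sum.
\item Small changes to these maxima give a quadrature bound that is uniform in $k$, and an iteration bound that depends on the linear part only through the growth of its flow.
\end{itemize}

\section{Related Work}

\textbf{Successive approximations.}
Summing factorially small increments is the argument of \citet{lindelof1894}, put in abstract form by \citet{weissinger1952} and followed by \citet{bizzi2026papi}. Exponential weights are due to \citet{bielecki1956}. With a fixed weight the contraction principle gives a geometric rate, and \citet{bufetov2025} recover the factorial rate from a chain of nested metric spaces. Once a solution is known to exist, the iterates can also be compared with it directly \citep[Ch.~II]{hartman1964}. This comparison is the shortest earlier route to a factorial rate that we know, and our induction on $k$ is modelled on it.

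\textbf{Waveform relaxation.}
The continuous iteration is a form of waveform relaxation, and appears for constant $A$ in \citet[Eq.~(2.16)]{kooij2015}. Superlinear convergence of such methods on bounded intervals is classical; see \citet{nevanlinna1989}, who also treats discretization for linear systems, and \citet[Prop.~2.1]{klus2010}.

\textbf{Two-index recurrences.}
Recurrences in a time index and an iteration index are common in parallel-in-time analysis. They are usually solved by generating functions, which lead to binomial sums \citep{gander2022,pentland2022}.

The devices we use are standard elsewhere. Gr\"onwall's inequality is applied to a maximum over Picard iterates in existence proofs for stochastic differential equations \citep[Ch.~2]{mao2007}. Induction on the sum of two indices is routine for schemes on a planar grid; see, for example, \citet{cass2025}. Our contribution is to choose the maxima so that the bounds of \citet{bizzi2026papi} come out directly.

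\section{Method}

\subsection{Background}

We work on $[0,T]$ in a finite-dimensional normed space. For $\varepsilon\ge0$, consider
\begin{equation}\label{eq:ode}
  \dot X(t)=A(t)X(t)+\varepsilon F(X(t)),\qquad X(0)=X_0.
\end{equation}
The operator $A(t)$ need only be bounded and measurable in $t$. In that generality, solutions are absolutely continuous and differential equations hold almost everywhere. The propagator is defined by $\partial_t\Phi_s^t=A(t)\Phi_s^t$ and $\Phi_s^s=I$.

We take as given the two linear facts on which the scheme is built. The first is $\Phi_r^t\Phi_s^r=\Phi_s^t$. The second is Duhamel's formula: for continuous $g$, the solution of $\dot Z=AZ+g$, $Z(0)=X_0$, is $Z(t)=\Phi_0^tX_0+\int_0^t\Phi_s^tg(s)\dd s$.

\subsection{Picard--Duhamel Integration}

The continuous iterates are
\begin{equation}\label{eq:scheme}
  X^{(0)}(t)=\Phi_0^tX_0,\qquad
  X^{(k+1)}(t)=\Phi_0^tX_0+\varepsilon\int_0^t\Phi_s^tF(X^{(k)}(s))\dd s.
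\end{equation}
Equivalently, they all start at $X_0$ and satisfy
\begin{equation}\label{eq:differential}
  \dot X^{(0)}=AX^{(0)},\qquad \dot X^{(k+1)}=AX^{(k+1)}+\varepsilon F(X^{(k)}).
\end{equation}

\subsection{Discretization}

Let $h=T/N$, $t_j=jh$ and $P_j=\Phi_{t_j}^{t_{j+1}}$. In its recursive form, the trapezoidal scheme of \citet{bizzi2026papi} starts from $\bar X_j^{(0)}=\Phi_0^{t_j}X_0$ and $\bar X_0^{(k)}=X_0$, and sets
\begin{equation}\label{eq:discrete}
  \bar X_{j+1}^{(k+1)}=P_j\bar X_j^{(k+1)}
  +\frac{\varepsilon h}{2}\Big(P_jF(\bar X_j^{(k)})+F(\bar X_{j+1}^{(k)})\Big).
\end{equation}

\subsection{Convergence and Error Bounds}

We state the two results with their original numbering. The first originally asserts the existence of a constant $C$ depending only on $X_0$, $F(X_0)$ and $L$. We obtain the same value as the original proof.

\begin{theorem}[\citealp{bizzi2026papi}]\label{thm:continuous}
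Let $F$ be $L$-Lipschitz, let $\|A(t)\|_{\op}\le\alpha$ for all $t$, and put $C=L\|X_0\|+\|F(X_0)\|$. Then \eqref{eq:ode} has a unique solution $X$, the iterates \eqref{eq:scheme} converge to it uniformly on $[0,T]$, and for all $k\ge0$ and $t\in[0,T]$,
\[
  \|X^{(k)}(t)-X(t)\|\le C\,\frac{L^k(\varepsilon t)^{k+1}}{(k+1)!}\,e^{(\alpha+\varepsilon L)t}.
\]
\end{theorem}

The key observation is that the single quantity $C+L\|x-X_0\|$ dominates both $L\|x\|$ and $\|F(x)\|$. It therefore controls both terms of the vector field, and along the iterates it grows at rate at most $\alpha+\varepsilon L$.

\begin{theorem}[\citealp{bizzi2026papi}]\label{thm:discrete}
Assume in addition that the derivatives below exist and that
\[
  C_2:=\sup_{k\ge0,\ 0\le s\le t\le T}\Big\|\frac{\mathrm d^2}{\mathrm ds^2}\Big(\Phi_s^tF(X^{(k)}(s))\Big)\Big\|
\]
is finite. Then for all $k\ge0$ and $1\le j\le N$,
\[
  \|\bar X_j^{(k)}-X(t_j)\|\le
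  \underbrace{C\,\frac{L^k(\varepsilon t_j)^{k+1}}{(k+1)!}\,e^{(\alpha+\varepsilon L)t_j}}_{\text{iteration}}
  +\underbrace{\frac{\varepsilon h^3C_2}{12}\,e^{\alpha t_{j-1}}\,
  \frac{(1+\varepsilon Lh)^{j+k-1}-1}{\varepsilon Lh}}_{\text{quadrature}}.
\]
\end{theorem}

When $\varepsilon L=0$, the last quotient is read as its limit $j+k-1$. At $j=0$ the error is zero. The exponent $j+k-1$ has a direct meaning. The quadrature error vanishes when the two indices sum to $1$, and \eqref{eq:discrete} computes each entry from entries with a smaller index sum, so there are $j+k-1$ levels to climb. Appendix~\ref{app:proofs} contains the complete proofs of both theorems.

\subsection{Two Refinements}

The quadrature term above grows without bound in $k$, and $\alpha$ is large for stiff problems. The same argument addresses both points. The next statement is not used for Theorems~\ref{thm:continuous} and~\ref{thm:discrete}, and is proved in Appendix~\ref{app:refinements}.

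\begin{proposition}\label{prop:refinements}
\textup{(a)} If $\varepsilon Lh<2$, then Theorem~\ref{thm:discrete} also holds with $(1+\varepsilon Lh)^{j+k-1}$ replaced by $\big(\frac{2+\varepsilon Lh}{2-\varepsilon Lh}\big)^{j}$, the quotient being read as $j$ when $\varepsilon L=0$.

\textup{(b)} If $\|\Phi_s^t\|_{\op}\le e^{\mu(t-s)}$ for some $\mu\ge0$ and all $s\le t$, then the bounds in both theorems also hold with $\alpha$ replaced by $\mu$ and $C$ replaced by $C'=L\|X_0\|+\|F(0)\|$.
\end{proposition}

Hypotheses on the propagator, as in (b), are customary in waveform relaxation. For dissipative or skew-Hermitian $A$ in the Euclidean norm one can take $\mu=0$, although $C_2$ still depends on $A$.

\section{Comparisons}

Table~\ref{tab:comparison} compares our proof with the original one. We keep the repeated integration that produces the factorial, as well as the weighted one-step recurrence for the quadrature error. Both are derived again in Appendix~\ref{app:proofs}.

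\begin{table}[ht]
\centering\small
\caption{\textbf{Steps in which the two proofs differ.}}
\label{tab:comparison}
\begin{tabular}{p{0.19\textwidth}p{0.44\textwidth}p{0.25\textwidth}}
\toprule
Step & \citet{bizzi2026papi} & This paper\\
\midrule
Linear flow & Bounds on $\|\Phi_s^t\|$ and $\|\Phi_s^t-I\|$ & Bound on $\|\Phi_s^t\|$\\[2pt]
Case $k=0$ & Splitting of $F(X^{(0)})$, then evaluation and relaxation of an integral & One Gr\"onwall inequality\\[2pt]
Passage to $X$ & Series of increments and a tail estimate & Let $m\to\infty$\\[2pt]
Discrete recurrence & Summation in $j$, induction on $k$, hockey-stick and Pascal identities, binomial theorem & One geometric sum\\
\bottomrule
\end{tabular}
\end{table}

The textbook comparison with the exact solution has three ingredients: an existence theorem, a bound on the initial error, and an induction on $k$. The first is normally proved by a separate convergence argument for Picard iterates. We need only the other two, because our estimate is itself the Cauchy criterion. The saving for Theorem~\ref{thm:continuous} is moderate, since the classical proofs are already short. It is larger for Theorem~\ref{thm:discrete}, where three lines replace the longest lemma of the original proof.

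\section{Conclusions}

Both error bounds for Picard--Duhamel integration follow, with unchanged constants, from scalar inequalities for a maximum over iterates. The argument also explains their form: $C$ and $\alpha+\varepsilon L$ are the initial value and growth rate of one majorant, and $j+k-1$ counts levels of the discrete recursion.

\section{AI Use Statement}

The text and proofs of this paper were produced by an AI model. They have not been checked in a proof assistant.

\appendix

\section{Proof of Convergence and Error Bounds}\label{app:proofs}

Write $\lambda=\varepsilon L$ and $\beta=\alpha+\lambda$. Our one tool is the simplest form of the inequality of \citet{gronwall1919}: for continuous $u$ and $b\ge0$,
\begin{equation}\label{eq:gronwall}
  u(t)\le c+b\int_s^tu(r)\dd r\ \text{ on }[s,T]
  \quad\Longrightarrow\quad u(t)\le c\,e^{b(t-s)}\ \text{ on }[s,T].
\end{equation}
Indeed, $U(t)=c+b\int_s^tu$ satisfies $U'\le bU$, so $e^{-bt}U(t)$ is nonincreasing. Applied to the norm of $\Phi_s^t=I+\int_s^tA(r)\Phi_s^r\dd r$, it gives
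\begin{equation}\label{eq:flow}
  \|\Phi_s^t\|_{\op}\le e^{\alpha(t-s)}\le e^{\beta(t-s)}\qquad(s\le t).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:continuous}]
Fix $m\ge1$ and let
\[
  w(t)=C+L\max_{0\le i\le m}\|X^{(i)}(t)-X_0\|.
\]
For $i\le m$, the triangle inequality gives $L\|X^{(i)}\|\le w$ and $\|F(X^{(i)})\|\le w$. By \eqref{eq:differential}, it follows that $L\|\dot X^{(i)}\|\le\alpha w+\lambda w=\beta w$. Hence $w(t)\le C+\beta\int_0^tw$, and \eqref{eq:gronwall} yields
\begin{equation}\label{eq:apriori}
  \|F(X^{(i)}(t))\|\le w(t)\le Ce^{\beta t}\qquad(i\le m).
\end{equation}

Now let $E_k(t)=e^{-\beta t}\|X^{(k+m)}(t)-X^{(k)}(t)\|$. From \eqref{eq:scheme}, \eqref{eq:flow} and \eqref{eq:apriori},
\[
  E_0(t)\le\varepsilon\int_0^te^{-\beta s}\|F(X^{(m-1)}(s))\|\dd s\le C\varepsilon t,
  \qquad
  E_{k+1}(t)\le\lambda\int_0^tE_k(s)\dd s.
\]
Integrating $k$ times, we get
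\begin{equation}\label{eq:cauchy}
  \|X^{(k+m)}(t)-X^{(k)}(t)\|\le C\,\frac{L^k(\varepsilon t)^{k+1}}{(k+1)!}\,e^{\beta t}.
\end{equation}
The right side does not depend on $m$ and tends to zero uniformly on $[0,T]$ as $k\to\infty$. So the iterates converge uniformly to a continuous $X$, which solves \eqref{eq:ode} by passing to the limit in \eqref{eq:scheme}. Letting $m\to\infty$ in \eqref{eq:cauchy} gives the error bound. Finally, the distance $u$ between two solutions satisfies $u(t)\le\beta\int_0^tu$, so it vanishes by \eqref{eq:gronwall}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
Let $\delta=\varepsilon h^3C_2/12$. For $k\ge0$ and $0\le j<N$, put $f(s)=\Phi_s^{t_{j+1}}F(X^{(k)}(s))$. By \eqref{eq:scheme} and two integrations by parts,
\begin{align*}
  X^{(k+1)}(t_{j+1})-P_jX^{(k+1)}(t_j)
  &=\varepsilon\int_{t_j}^{t_{j+1}}f(s)\dd s\\
  &=\frac{\varepsilon h}{2}\big(f(t_j)+f(t_{j+1})\big)
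  -\frac{\varepsilon}{2}\int_{t_j}^{t_{j+1}}(s-t_j)(t_{j+1}-s)f''(s)\dd s.
\end{align*}
The last term has norm at most $\delta$, so the values $X^{(k)}(t_j)$ satisfy \eqref{eq:discrete} up to an error of that size. Define
\[
  a_j^{k}=e^{-\alpha(j-1)h}\,\|\bar X_j^{(k)}-X^{(k)}(t_j)\|,
\]
which vanishes if $j=0$ or $k=0$. Subtract the identity above from \eqref{eq:discrete}, use $\|P_j\|_{\op}\le e^{\alpha h}$, and multiply by $e^{-\alpha jh}\le1$:
\begin{equation}\label{eq:recurrence}
  a_{j+1}^{k+1}\le a_j^{k+1}+\frac{\lambda h}{2}\big(a_j^{k}+a_{j+1}^{k}\big)+\delta.
\end{equation}

Let $M_n$ be the largest $a_j^k$ with $j+k\le n$. Every entry on the right of \eqref{eq:recurrence} has a smaller index sum than the entry on the left. Therefore
\[
  M_1=0,\qquad M_{n+1}\le(1+\lambda h)M_n+\delta,
  \qquad\text{and so}\qquad
  M_n\le\delta\,\frac{(1+\lambda h)^{n-1}-1}{\lambda h}.
\]
Thus $\|\bar X_j^{(k)}-X^{(k)}(t_j)\|\le e^{\alpha t_{j-1}}M_{j+k}$ is at most the quadrature term. Adding the bound of Theorem~\ref{thm:continuous} completes the proof.
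\end{proof}

\section{Proof of the Refinements}\label{app:refinements}

\begin{proof}[Proof of Proposition~\ref{prop:refinements}]
(a) Fix $k$ and take the maximum over sweeps only: $K_j=\max_{0\le i\le k}a_j^i$. Then $K_0=0$, and \eqref{eq:recurrence} gives
\[
  \Big(1-\frac{\lambda h}{2}\Big)K_{j+1}\le\Big(1+\frac{\lambda h}{2}\Big)K_j+\delta.
\]
With $\rho=(2+\lambda h)/(2-\lambda h)$, we conclude that
\[
  a_j^k\le K_j\le\frac{\delta}{1-\lambda h/2}\sum_{i=0}^{j-1}\rho^i=\delta\,\frac{\rho^j-1}{\lambda h}.
\]

(b) Let $v(t)=e^{-\mu t}\max_{0\le i\le m}\|F(X^{(i)}(t))\|$. Since $\|F(x)\|\le\|F(0)\|+L\|x\|$ and $\mu\ge0$, \eqref{eq:scheme} gives $v(t)\le C'+\lambda\int_0^tv$. By \eqref{eq:gronwall}, $\|F(X^{(i)}(t))\|\le C'e^{(\mu+\lambda)t}$ for $i\le m$. This replaces \eqref{eq:apriori}, and the hypothesis replaces \eqref{eq:flow}. The constants $C$ and $\alpha$ enter the error bounds in Appendix~\ref{app:proofs} only through those two estimates and the fact that $\alpha\ge0$, so the rest of the argument is unchanged.
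\end{proof}

\begin{thebibliography}{14}

\bibitem[Bielecki(1956)]{bielecki1956}
A.~Bielecki.
\newblock Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires.
\newblock \emph{Bull. Acad. Polon. Sci. Cl. III}, 4:261--264, 1956.

\bibitem[Bizzi et~al.(2026)]{bizzi2026papi}
A.~Bizzi, M.~Marques, K.~Da~Costa, V.~Balestro, T.~Novello, J.~M. Pereira, and D.~Yukimura.
\newblock PaPi: Parallel Picard-Duhamel integration for fast neuro-spectral architectures.
\newblock arXiv:2610.28591, 2026.

\bibitem[Bufetov \& Zavolokin(2025)]{bufetov2025}
A.~I. Bufetov and I.~I. Zavolokin.
\newblock On the Picard-Lindel\"of argument and the Banach-Caccioppoli contraction mapping principle.
\newblock arXiv:2512.24283, 2025.

\bibitem[Cass et~al.(2025)]{cass2025}
T.~Cass, F.~Piatti, and J.~Pei.
\newblock Numerical schemes for signature kernels.
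\newblock arXiv:2502.08470, 2025.

\bibitem[Gander et~al.(2022)]{gander2022}
M.~J. Gander, T.~Lunet, D.~Ruprecht, and R.~Speck.
\newblock A unified analysis framework for iterative parallel-in-time algorithms.
\newblock arXiv:2203.16069, 2022.

\bibitem[Gr\"onwall(1919)]{gronwall1919}
T.~H. Gr\"onwall.
\newblock Note on the derivatives with respect to a parameter of the solutions of a system of differential equations.
\newblock \emph{Annals of Mathematics}, 20(4):292--296, 1919.

\bibitem[Hartman(1964)]{hartman1964}
P.~Hartman.
\newblock \emph{Ordinary Differential Equations}.
\newblock Wiley, 1964.

\bibitem[Klus et~al.(2010)]{klus2010}
S.~Klus, T.~Sahai, C.~Liu, and M.~Dellnitz.
\newblock An efficient algorithm for the parallel solution of high-dimensional differential equations.
\newblock arXiv:1003.5238, 2010.

\bibitem[Kooij et~al.(2015)]{kooij2015}
G.~L. Kooij, M.~A. Botchev, and B.~J. Geurts.
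\newblock A block Krylov subspace implementation of the time-parallel Paraexp method and its extension for nonlinear partial differential equations.
\newblock arXiv:1509.04567, 2015.

\bibitem[Lindel\"of(1894)]{lindelof1894}
E.~Lindel\"of.
\newblock Sur l'application des m\'ethodes d'approximations successives \`a l'\'etude des int\'egrales r\'eelles des \'equations diff\'erentielles ordinaires.
\newblock \emph{Journal de math\'ematiques pures et appliqu\'ees}, 10:117--128, 1894.

\bibitem[Mao(2007)]{mao2007}
X.~Mao.
\newblock \emph{Stochastic Differential Equations and Applications}.
\newblock Horwood, second edition, 2007.

\bibitem[Nevanlinna(1989)]{nevanlinna1989}
O.~Nevanlinna.
\newblock Remarks on Picard-Lindel\"of iteration, Parts I and II.
\newblock \emph{BIT}, 29:328--346 and 535--562, 1989.

\bibitem[Pentland et~al.(2022)]{pentland2022}
K.~Pentland, M.~Tamborrino, and T.~J. Sullivan.
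\newblock Error bound analysis of the stochastic parareal algorithm.
\newblock arXiv:2211.05496, 2022.

\bibitem[Weissinger(1952)]{weissinger1952}
J.~Weissinger.
\newblock Zur Theorie und Anwendung des Iterationsverfahrens.
\newblock \emph{Mathematische Nachrichten}, 8:193--212, 1952.

\end{thebibliography}

\end{document}
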